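# A short analysis of an infeasible full-NT step interior point algorithm for CQSCO

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the iteration bound for Kheirfam's full Nesterov-Todd (NT) step infeasible interior-point algorithm for convex quadratic symmetric cone optimization. Suppose that the starting point dominates an optimal solution with zero duality gap. Then an $\epsilon$-solution is reached within $\lceil 53r\log(M/\epsilon)\rceil$ iterations, where $r$ is the rank of the cone and $M>\epsilon$ is the largest of the initial gap and residual norms. The proof rests on the fact that the scaled new iterates add up to an element plus its inverse. It needs no estimates for Jordan products and no formula for the solution of the Newton system.

**Keywords** Convex quadratic symmetric cone optimization · Infeasible interior-point method · Full Nesterov-Todd step · Euclidean Jordan algebra

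**Mathematics Subject Classification (2010)** 90C51

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The convex quadratic symmetric cone optimization (CQSCO) problem and its dual are

$$\min\left\{\langle c,x\rangle+\tfrac12\langle x,\mathcal H(x)\rangle:\ \mathcal A(x)=b,\ x\in\mathcal K\right\},\tag{P}$$

$$\max\left\{b^Ty-\tfrac12\langle x,\mathcal H(x)\rangle:\ \mathcal A^Ty-\mathcal H(x)+s=c,\ s\in\mathcal K\right\}.\tag{D}$$

Here $\mathcal A:\mathcal J\to\mathbb R^m$ is linear and surjective, and $\mathcal H$ is a self-adjoint positive semidefinite operator on $\mathcal J$. As in [6], an *optimal solution* is a triple $(x^*,y^*,s^*)$ that satisfies the constraints of both problems and has $\langle x^*,s^*\rangle=0$.

Infeasible interior-point methods (IIPMs) with full steps go back to Roos [12], whose algorithm for linear optimization follows each feasibility step by a few centering steps. Gu et al. [3] carried it over to symmetric cones. Roos [13] later showed that the centering steps can be dropped. Kheirfam adapted this one-step method to complementarity problems [4, 5] and to CQSCO [6].

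The analysis in [6] goes through the Jordan product of the new iterates. It uses a positivity criterion, a similarity relation, and the norm and eigenvalue comparisons between $P(x)^{1/2}s$ and $x\circ s$ from [14, 15]. It also solves the Newton system explicitly and estimates traces of powers of the scaling point.

We prove the main result of [6], its Theorem 1, without any of these tools. The algorithm and the constant 53 are unchanged. We work with the *sum* of the scaled new iterates $X$ and $S$, which the Newton equation prescribes: $X+S=u+u^{-1}$, where $u$ is the scaled current iterate. With $\psi(z)=z+z^{-1}-2e$, this equation can be written in the two forms

$$X-S^{-1}=\psi(u)-\psi(S),\qquad S-X^{-1}=\psi(u)-\psi(X).$$

The inner product of the left-hand sides is four times the square of the new proximity. Since $\psi$ vanishes to second order at $e$, a quadratic estimate follows as soon as $u$, $X$ and $S$ are close to $e$. The proof also does without the standing assumption $\|\rho_p\mathcal He+c\|_F\le\rho_d$ of [6, Eq. (2)].

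Several ingredients are known. The scaling-free expression for the proximity in Lemma 1 is a variant of the gradient measure of Nesterov and Todd [10]. It is also an instance of the divergence that Permenter [11] uses, together with $\psi(z)\in\mathcal K$, to analyze a different, geodesic, method. Comparing an iterate with a convex combination of the starting point and a solution is a classical device for IIPMs, and so is shifting the direction by a multiple of their difference; see [8] and [16, Chapter 6]. Lee and Yun [7, Lemmas 4.4 and 4.6] recently used both devices for a full-step method with centering steps over the nonnegative orthant. What we add is the argument through the two identities above (Lemma 2), and a threshold for the proximity that varies along the path, which keeps extra factors out of the logarithm.

Section 2 collects the facts that we need about Jordan algebras, and Section 3 recalls the algorithm. The proof occupies Section 4, and Section 5 contains closing remarks.

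## 2 Preliminaries

Every $z\in\mathcal J$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame, whose members add up to the identity $e$. One has $\operatorname{tr}z=\sum\lambda_i$, $\|z\|^2:=\langle z,z\rangle=\sum\lambda_i^2$ and $\|z\|_\infty:=\max|\lambda_i|$. The element $z$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when all $\lambda_i$ are nonnegative (positive). Powers of $z$ are taken eigenvalue by eigenvalue. We write $p\preceq q$ for $q-p\in\mathcal K$, and $P$ for the quadratic representation.

We use three standard facts. The first two are in [1, Chapters II and III]. The third [2, 9] is already needed to define the algorithm.

* **(F1)** If $p,q\in\mathcal K$, then $\langle p,q\rangle\ge0$.
* **(F2)** For $w\in\operatorname{int}\mathcal K$, the operator $G=P(w)^{1/2}$ is self-adjoint and invertible, and maps $\mathcal K$ onto itself. Moreover, $G^{\pm1}e=w^{\pm1}$, and $(G^{\pm1}z)^{-1}=G^{\mp1}z^{-1}$ for $z\in\operatorname{int}\mathcal K$.
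* **(F3)** For $x,s\in\operatorname{int}\mathcal K$, exactly one $w\in\operatorname{int}\mathcal K$, the *NT-scaling point*, satisfies $P(w)s=x$.

Expanding squares, and using (F1) for the second line, we get

$$\langle p,q\rangle\ge0\ \Longrightarrow\ \|p-q\|\le\|p+q\|,\tag{1}$$

$$0\preceq p\preceq q\ \Longrightarrow\ \|p\|\le\|q\|\le\operatorname{tr}q.\tag{2}$$

For $z\in\operatorname{int}\mathcal K$, put $\psi(z):=z+z^{-1}-2e$. Its eigenvalues are $(\lambda_i-1)^2/\lambda_i$, so $\psi(z)\in\mathcal K$. Since $|\lambda-\lambda^{-1}|=|\lambda-1|(\lambda+1)/\lambda$ for $\lambda>0$, we have

$$\max\{\|z-e\|,\|\psi(z)\|\}\le\|z-z^{-1}\|.\tag{3}$$

Finally, if $z\in\mathcal J$ and $\|z-e\|\le\gamma<1$, then every $\lambda_i$ is at least $1-\gamma$. In that case

$$z\in\operatorname{int}\mathcal K\quad\text{and}\quad\|\psi(z)\|\le\operatorname{tr}\psi(z)\le\frac{\gamma^2}{1-\gamma}.\tag{4}$$

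## 3 The infeasible algorithm

Let $\rho_p,\rho_d>0$. From now on we assume that some optimal solution satisfies $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. The algorithm starts at $(x^0,y^0,s^0)=(\rho_pe,0,\rho_de)$ with $\mu^0=\rho_p\rho_d$. Thus

$$0\preceq x^*\preceq x^0,\qquad0\preceq s^*\preceq s^0.\tag{5}$$

### 3.1 The perturbed problems

The residuals of a triple $(x,y,s)$ are

$$r_p=b-\mathcal A(x),\qquad r_d=c-\mathcal A^Ty+\mathcal H(x)-s.$$

Let $r_p^0,r_d^0$ be those of the starting point. We say that a triple has *level* $\nu$ if $(r_p,r_d)=\nu(r_p^0,r_d^0)$. These are the equality constraints of the perturbed problems in [6]. The starting point has level 1, the optimal solution has level 0, and levels respect affine combinations.

If $(x,y,s)$ and $(\bar x,\bar y,\bar s)$ have the same level, then $\mathcal A(x-\bar x)=0$ and $s-\bar s=\mathcal H(x-\bar x)-\mathcal A^T(y-\bar y)$. Hence

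$$\langle x-\bar x,s-\bar s\rangle=\langle x-\bar x,\mathcal H(x-\bar x)\rangle\ge0.\tag{6}$$

### 3.2 Proximity to the central path

Let $x,s\in\operatorname{int}\mathcal K$ have NT-scaling point $w$, and let $\mu>0$. Define

$$G:=P(w)^{1/2},\qquad v:=\frac{G^{-1}x}{\sqrt\mu}=\frac{Gs}{\sqrt\mu},\qquad\delta(x,s;\mu):=\tfrac12\|v-v^{-1}\|.\tag{7}$$

The proximity $\delta$ can be computed in any scaling. This will spare us the scaling point of the next iterate.

**Lemma 1** *Let $F=P(\tilde w)^{1/2}$ for an arbitrary $\tilde w\in\operatorname{int}\mathcal K$. Put $X=F^{-1}x/\sqrt\mu$ and $S=Fs/\sqrt\mu$. Then*

$$4\delta(x,s;\mu)^2=\langle X-S^{-1},S-X^{-1}\rangle.$$

*Proof* By (F2), the right-hand side equals $\langle x,s\rangle/\mu+\mu\langle x^{-1},s^{-1}\rangle-2r$, so it does not depend on $\tilde w$. For $\tilde w=w$ we have $X=S=v$. □

### 3.3 An iteration of the algorithm

Fix $\theta\in(0,1)$. Let $(x,y,s)$ have level $\nu\in(0,1]$, with $x,s\in\operatorname{int}\mathcal K$, and put $\mu=\nu\mu^0$. The search direction of [6, Eqs. (9)–(11)] is the solution of

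$$\begin{aligned}\mathcal A(\Delta x)&=\theta\nu r_p^0,\\ \mathcal A^T\Delta y-\mathcal H(\Delta x)+\Delta s&=\theta\nu r_d^0,\\ (G^{-1}\Delta x+G\Delta s)/\sqrt\mu&=(1-\theta)v^{-1}-v.\end{aligned}\tag{8}$$

This square system is nonsingular. Indeed, for a zero right-hand side, $G^{-1}\Delta x$ and $G\Delta s$ have sum zero and, as in (6), a nonnegative inner product. So both vanish, and then $\Delta y=0$ because $\mathcal A$ is surjective.

The full step gives $(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$, which has level $\nu^+=(1-\theta)\nu$. We put $\mu^+=(1-\theta)\mu$. A triple with $x,s\in\mathcal K$ is an *$\epsilon$-solution* if

$$E(x,y,s):=\max\{\langle x,s\rangle,\|r_p\|,\|r_d\|\}\le\epsilon.$$

The method is summarized in Fig. 1.

```
Input: ε > 0, θ in (0,1), ρ_p > 0, ρ_d > 0.
(x, y, s) := (ρ_p e, 0, ρ_d e);  ν := 1;
while E(x, y, s) > ε do
    solve (8) with μ = ν ρ_p ρ_d;
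    (x, y, s) := (x, y, s) + (Δx, Δy, Δs);
    ν := (1 − θ) ν;
end
```

**Fig. 1** The algorithm of [6]

## 4 Analysis of the algorithm

### 4.1 Upper bound for the proximity after a full step

The next lemma gives interiority and proximity together. In its application, $a_x$ and $a_s$ account for the reduction of the residuals.

**Lemma 2** *Let $u\in\operatorname{int}\mathcal K$, $a_x,a_s\in\mathcal K$ and $X,S\in\mathcal J$ satisfy*

$$X+S=u+u^{-1},\qquad\langle X-u+a_x,\ S-u+a_s\rangle\ge0.\tag{9}$$

*If $\|u-u^{-1}\|+\|a_x+a_s\|\le\gamma<1$, then $X,S\in\operatorname{int}\mathcal K$ and*

$$\langle X-S^{-1},S-X^{-1}\rangle\le2\left(\frac{\gamma^2}{1-\gamma}\right)^2.$$

*Proof* By (9) and (1),

$$\|X-S+a_x-a_s\|\le\|u^{-1}-u+a_x+a_s\|\le\gamma.$$

By (F1) and (1), $\|a_x-a_s\|\le\|a_x+a_s\|$. Hence $\|X-S\|\le\gamma+\|a_x+a_s\|$.

The elements $2(X-e)$ and $2(S-e)$ equal $\psi(u)\pm(X-S)$, so by (3) their norms are at most $2\gamma$. Also $\|u-e\|\le\gamma$ by (3). Thus (4) applies to each of $X$, $S$ and $u$. In particular, $X,S\in\operatorname{int}\mathcal K$.

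The equation in (9) now gives

$$\begin{aligned}\langle X-S^{-1},S-X^{-1}\rangle&=\langle\psi(u)-\psi(S),\ \psi(u)-\psi(X)\rangle\\&\le\|\psi(u)\|^2+\|\psi(S)\|\,\|\psi(X)\|,\end{aligned}$$

where the two omitted terms are nonpositive by (F1). The claim follows from (4). □

### 4.2 Upper bound for the scaled starting point

For $0<\nu\le1$, define

$$h(\nu):=\nu\sqrt r+(1-\nu)r.$$

This function is nonincreasing in $\nu$, and $\sqrt r\le h(\nu)\le r$.

**Lemma 3** *In the setting of Section 3.3, suppose that $\|v-e\|\le0.01$. Then the element $z:=\nu(G^{-1}x^0+Gs^0)/\sqrt\mu$ satisfies $\|z\|\le2.1\,h(\nu)$.*

*Proof* The triple $(\bar x,\bar y,\bar s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ has level $\nu$. From $\langle x^*,s^*\rangle=0$ and (5),

$$\langle\bar x,\bar s\rangle=\nu\langle x^0,s^0\rangle-\nu(1-\nu)\langle x^0-x^*,s^0-s^*\rangle\le r\mu.$$

Using $\nu x^0\preceq\bar x$ and $\nu s^0\preceq\bar s$, and then (6), we obtain

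$$\begin{aligned}\mu\langle v,z\rangle=\langle\nu x^0,s\rangle+\langle x,\nu s^0\rangle&\le\langle\bar x,s\rangle+\langle x,\bar s\rangle\\&\le\langle x,s\rangle+\langle\bar x,\bar s\rangle\le\mu(\|v\|^2+r).\end{aligned}$$

By (F2), $z=\sqrt\nu\,(t+t^{-1})$ with $t=\sqrt{\rho_d/\rho_p}\,w$, so $z\succeq2\sqrt\nu\,e\succeq2\nu e$. Since $0.99e\preceq v\preceq1.01e$, it follows from (2) and (F1) that

$$0.99\,\|z-2\nu e\|\le\langle v,z-2\nu e\rangle\le\|v-e\|^2+2(1-\nu)\operatorname{tr}v\le10^{-4}+2.02(1-\nu)r.$$

Therefore $\|z\|\le2\nu\sqrt r+2.05(1-\nu)r+0.001\le2.1\,h(\nu)$. □

### 4.3 Values for θ and the threshold

We take

$$0<\theta\le\frac1{53r},\qquad\tau(\nu):=\frac{\theta h(\nu)}5.\tag{10}$$

The threshold $\tau(\nu)$ is used only in the analysis. It never exceeds $1/265$, so it lies below the value $1/16$ used in [6].

**Lemma 4** *In the setting of Section 3.3, assume (10) and $\delta(x,s;\mu)\le\tau(\nu)$. Then $x^+,s^+\in\operatorname{int}\mathcal K$,*

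$$\delta(x^+,s^+;\mu^+)\le\tau(\nu^+)\qquad\text{and}\qquad\langle x^+,s^+\rangle\le\mu^+\left(r+\tfrac12\theta^2h(\nu)^2\right).$$

*Proof* Write $\beta=\theta h(\nu)$, so that $\theta\sqrt r\le\beta\le1/53$. We apply Lemma 2 to

$$u=\frac v{\sqrt{1-\theta}},\qquad X=\frac{G^{-1}x^+}{\sqrt{\mu^+}},\qquad S=\frac{Gs^+}{\sqrt{\mu^+}},$$

$$a_x=\frac{\theta\nu\,G^{-1}(x^0-x^*)}{\sqrt{\mu^+}},\qquad a_s=\frac{\theta\nu\,G(s^0-s^*)}{\sqrt{\mu^+}}.$$

By (5) and (F2), $a_x,a_s\in\mathcal K$. The last equation of (8) says that $X+S=u+u^{-1}$. The inequality in (9) is (6), divided by $\mu^+$, for the triples

$$(x^+,y^+,s^+)\qquad\text{and}\qquad(x,y,s)-\theta\nu(x^0-x^*,\,y^0-y^*,\,s^0-s^*),$$

both of which have level $\nu^+$.

It remains to find $\gamma$. By (3), $\|v-e\|\le\|v-v^{-1}\|\le0.4\beta<0.01$. Hence

$$\sqrt{1-\theta}\,\|u-u^{-1}\|=\|(1-\theta)(v-v^{-1})+\theta(v-e)+\theta e\|\le1.4\beta.\tag{11}$$

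Moreover, $0\preceq\sqrt{1-\theta}\,(a_x+a_s)\preceq\theta z$ by (5), with $z$ as in Lemma 3. That lemma and (2) give

$$\sqrt{1-\theta}\,\|a_x+a_s\|\le2.1\beta.$$

As $1-\theta\ge52/53$, we may take $\gamma=3.6\beta<1$. Lemma 2 and (F2) show that $x^+,s^+\in\operatorname{int}\mathcal K$. By Lemmas 1 and 2,

$$\delta(x^+,s^+;\mu^+)\le\frac{\gamma^2}{\sqrt2\,(1-\gamma)}\le\frac{3.6^2}{\sqrt2\,(53-3.6)}\,\beta<\frac\beta5=\tau(\nu)\le\tau(\nu^+).$$

Finally, (11) and $1.4^2\cdot53/52<2$ yield

$$\frac{4\langle x^+,s^+\rangle}{\mu^+}=4\langle X,S\rangle\le\|X+S\|^2=4r+\|u-u^{-1}\|^2\le4r+2\beta^2.\qquad\square$$

### 4.4 Complexity analysis

**Theorem 1** *Let $\rho_p,\rho_d>0$, and suppose that (P) and (D) have an optimal solution $(x^*,y^*,s^*)$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Let*

$$0<\epsilon<M:=\max\{\operatorname{tr}(x^0\circ s^0),\|r_p^0\|,\|r_d^0\|\}.$$

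*For every $0<\theta\le1/(53r)$, the algorithm in Fig. 1 is well defined and returns an $\epsilon$-solution within $\lceil\theta^{-1}\log(M/\epsilon)\rceil$ iterations. In particular, for $\theta=1/(53r)$ it needs at most*

$$\left\lceil53r\log\frac M\epsilon\right\rceil$$

*iterations. If $\epsilon\le M/8$, both bounds hold without rounding up.*

*Proof* At the starting point $v=e$, so $\delta=0$. By induction, Lemma 4 applies at every iteration, and all iterates are interior.

Iteration $k\ge1$ starts at level $\nu=(1-\theta)^{k-1}$, for which $(1-\nu)r\le(k-1)\theta r\le k-1$. By convexity of the square,

$$h(\nu)^2\le r\,(\nu+(1-\nu)r)\le r\min\{k,r\}.$$

By Lemma 4, the gap after this iteration is therefore at most $r\mu^0(1-\theta)^k\left(1+\frac12\theta^2\min\{k,r\}\right)$. The residuals are $(1-\theta)^k$ times the initial ones. Since $r\mu^0\le M$ and $1-\theta\le\exp(-\theta-\theta^2/2)$, we get

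$$E(x^k,y^k,s^k)\le M\exp\left(-k\theta-\tfrac12\theta^2\max\{k-r,0\}\right).\tag{12}$$

Put $L=\log(M/\epsilon)$. The right-hand side of (12) is at most $\epsilon$ for $k=\lceil L/\theta\rceil$.

If $\epsilon\le M/8$, take $k=\lfloor L/\theta\rfloor$ instead. Then $\theta(k-r)\ge\log8-2/53>2$, so the right-hand side of (12) is at most $M\exp(-(k+1)\theta)\le\epsilon$. □

The rounding is left implicit in [6]. It cannot be omitted for all $\epsilon$: when $\epsilon$ is just below $M$, one iteration is needed although $53r\log(M/\epsilon)<1$. When $\epsilon\ge M$, the starting point is already an $\epsilon$-solution.

## 5 Conclusions

We have reproved the iteration bound of [6] for the same algorithm and the same constant, assuming only that the starting point dominates an optimal solution. The problem data enter the estimates only through the monotonicity inequality (6). The Jordan algebra enters only through (F1)–(F3) and the spectral decomposition of one element at a time. Since the algorithm is unchanged, we refer to [6] for numerical experiments.
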